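# The true convergence rate of Tsallis-INF dynamics for group distributionally robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** GDRO-TINF is a stochastic algorithm for group distributionally robust optimization with $m$ groups. After $T$ samples it has error $O(\sqrt{m/T})$ in a weak sense, and it has been unclear whether the same holds for the worst-group loss. We show that, with its prescribed step sizes, the algorithm does not converge on a fixed one-dimensional instance with two groups. We then determine what a smaller dual step can recover. Up to logarithmic factors, the best rate is $\min\{(m/T)^{1/4},(m^2/T)^{1/3}\}$. The step size has a sharp threshold: for fixed $m$, crossing it raises the error from about $T^{-1/3}$ to about $T^{-1/6}$.

## 1 Introduction

Group distributionally robust optimization (group DRO) seeks one model that does well on each of $m$ distributions $P_1,\dots,P_m$, which are available only through samples. With $L_i(\theta)=\mathbf E_{z\sim P_i}[\ell(\theta;z)]$ and $L(\theta,q)=\sum_iq_iL_i(\theta)$, the problem is
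$$v^*=\min_{\theta\in\Theta}\max_{i}L_i(\theta)=\min_{\theta\in\Theta}\max_{q\in\Delta_m}L(\theta,q).$$

Soma, Gatmiry, Gupta and Jegelka (2022) solve it by playing online gradient descent (OGD) against a bandit algorithm. They measure the averaged iterate $\bar\theta$ by the *optimality gap* and, for a saddle point $(\theta^*,q^*)$, by a *weak gap*:
$$\varepsilon_T=\max_iL_i(\bar\theta)-v^*,\qquad \varepsilon_T(q^*)=L(\bar\theta,q^*)-v^*.$$
Their algorithm GDRO-EXP3P has expected optimality gap $O(\sqrt{m\log m/T})$, and they prove a lower bound of $\Omega(\sqrt{m/T})$ for all algorithms. Their second algorithm, GDRO-TINF, removes the logarithm, but its guarantee concerns only the weak gap. How much of that guarantee carries over to the optimality gap?

**Contributions.** We keep the prescribed primal step of GDRO-TINF and multiply its prescribed dual step by an arbitrary $\sigma\in(0,1]$. Table 1 summarizes the results.

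- For $\sigma=1$, the expected optimality gap stays above a positive constant on a fixed instance with two groups and affine losses (Theorem 1).
- Up to logarithmic factors, the worst-case gap is $\sigma^{-1}\sqrt{m/T}$ below the threshold $\sigma=(mT)^{-1/6}$, and $\sigma^{-1}\sqrt{m/T}+\sigma$ above it, both capped at one (Theorems 2 and 3).
- Consequently, for small $\varepsilon$, the best choice of $\sigma$ needs $\tilde\Theta(m^2/\varepsilon^3)$ samples to reach gap $\varepsilon$, whereas $\tilde\Theta(m/\varepsilon^2)$ is optimal for the problem.

**Table 1.** Worst-case expected errors for $T\ge m^3$.

| algorithm | criterion | rate | reference |
|---|---|---|---|
| any | $\varepsilon_T$ | $\Omega(\sqrt{m/T})$ | Soma et al. |
| GDRO-EXP3P | $\varepsilon_T$ | $O(\sqrt{m\log m/T})$ | Soma et al. |
| GDRO-TINF, $\sigma=1$ | $\varepsilon_T(q^*)$ | $O(\sqrt{m/T})$ | Soma et al. |
| GDRO-TINF, $\sigma=1$ | $\varepsilon_T$ | $\Theta(1)$ | **Theorem 1** |
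| GDRO-TINF, best $\sigma$ | $\varepsilon_T$ | $\tilde\Theta(\min\{(m/T)^{1/4},(m^2/T)^{1/3}\})$ | **Corollary 4** |

### 1.1 Our techniques

**Upper bound.** A group with low loss is rarely sampled, so its importance-weighted loss estimate becomes inaccurate. The error is harmless unless the group later regains much of its weight. We show that below the threshold, OGD cannot bring this about. The main step is that the cumulative payoff of the game is an approximately convex function of time. This uses the two players jointly, rather than adding their regrets.

**Lower bound.** We need a group whose loss is first low and then high, although the instance never changes. For large steps, a slow motion of $\theta$ is enough. To reach the threshold, we split the other groups into two teams that pull $\theta$ in opposite directions. Weight passes slowly from one team to the other, so the pull reverses partway through the run.

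### 1.2 Related work

Sagawa et al. (2020) gave a stochastic algorithm for group DRO based on uniform sampling. The rate $O(\sqrt{m\log m/T})$ is attained with clipping by Carmon and Hausler (2022) and with implicit exploration by Zhang et al. (2023); see also Haghtalab et al. (2022). Zhang et al. pointed out that the bandit player faces a non-oblivious opponent, so that a pseudo-regret bound does not suffice. That observation concerns the proof. To our knowledge, it was not known whether GDRO-TINF itself fails.

Tsallis-INF goes back to Audibert and Bubeck (2009) and Zimmert and Seldin (2021). The danger of high-variance importance weights is well known (Auer et al., 2002; Lattimore and Szepesvári, 2020, Chapters 11–12). The closest lower bound we know is that of Dani and Hayes (2006), who force regret $\Omega(T^{2/3})$ on EXP3 with an adversary designed for that purpose. Here the opponent must be OGD on a fixed convex problem. Zhan, Han and Zhang (2026) study the effect of the same variance on best-arm identification with Tsallis-INF.

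Our upper bound borrows three ideas. Lee et al. (2020) cancel the error of unbiased estimators with a negative regret term, which they create by increasing the learning rate. Shamir and Zhang (2013) use earlier iterates as comparators. Házy and Páles (2009) pass from approximate Hermite–Hadamard inequalities to approximate convexity; we prove the discrete version that we need.

**Notations.** The set $\Theta\subset\mathbb R^n$ is compact and convex, with diameter at most one. Each $\ell(\cdot;z)$ is convex, continuously differentiable, 1-Lipschitz and $[0,1]$-valued. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $T\ge\max\{T_0,m^3\}$ for a large absolute constant $T_0$, and $\Lambda=\log T$. We write $\mathbf E_t$ for expectation given the rounds before $t$.

## 2 An example on which GDRO-TINF does not converge

We write the algorithm in the variables $x_{t,i}=q_{t,i}^{-1/2}$. For $\sigma\in(0,1]$, put
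$$\eta=\frac{\sigma}{\sqrt T},\qquad g=\frac{\sqrt m}{\eta T}=\frac1\sigma\sqrt{\frac mT}.$$

> **Algorithm 1 (GDRO-TINF).** Take $\theta_1\in\Theta$, $x_1=\sqrt m\,\mathbf 1$ and $b\in\{0,1\}$. For $t=1,\dots,T$:
> 1. Set $q_{t,i}=x_{t,i}^{-2}$. Draw $i_t\sim q_t$ and $z_t\sim P_{i_t}$.
> 2. Set $\theta_{t+1}=\operatorname{proj}_\Theta(\theta_t-T^{-1/2}\nabla\ell(\theta_t;z_t))$.
> 3. Set $w_t=b-\ell(\theta_t;z_t)$ and $\tilde x=x_t+\eta w_t\mathbf e_{i_t}/q_{t,i_t}$.
> 4. Set $x_{t+1}=\tilde x-\alpha_t\mathbf 1$, where $\alpha_t<\min_i\tilde x_i$ solves $\sum_i(\tilde x_i-\alpha_t)^{-2}=1$.
>
> Return $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

The step sizes in Theorem 3 of Soma et al. correspond to $\sigma=1$. Their printed update has $b=0$. The choice $b=1$ makes the feedback nonnegative, as the regret lemma behind that theorem requires. All our results hold for both choices. When $b=0$, a coordinate of $\tilde x$ can become nonpositive, and our results do not depend on how the algorithm then continues within $\Theta$.

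Consider $\Theta=[0,1]$, $\theta_1=0$ and
$$\ell(\theta;\zeta,\chi)=\tfrac12-\zeta\theta+\chi A(\theta-a).\tag{1}$$
Here $\chi=1$ in group $m$ and $\chi=0$ in the other groups, while $\zeta$ has the same law in every group.

**Theorem 1.** *There are absolute constants $A,a\in(0,\frac12)$ with the following property. On instance (1) with $m=2$ and $\zeta$ uniform on $\{\pm\frac18\}$, GDRO-TINF with $\sigma=1$ has $\mathbf E[\varepsilon_T]\ge c$ for all $T\ge T_0$.*

In this example $L_1\equiv\frac12$ and $q^*=\mathbf e_1$, so the weak gap is identically zero. The optimality gap is $A(\bar\theta-a)_+$.

The iterate moves like a reflected random walk. While it is below $a$, the weight of group 2 falls to order $1/T$. The group is then sampled only a few times, and its estimated cumulative loss is wrong by order $T$. With constant probability, the walk later passes $a$ and the weight fails to recover in time. The proof is in Appendix C.3.

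## 3 Upper bounds for smaller steps

Let $\mathcal E(m,T,\sigma)$ be the supremum of $\mathbf E[\varepsilon_T]$ over all dimensions, instances with $m$ groups, and initial points.

**Theorem 2.** *For $m\ge2$ and $\sigma\in(0,1]$,*
$$\mathcal E(m,T,\sigma)\le C\big(g+\sigma\sqrt{\log T}\big).$$
*If $\sigma\le c\,(mT)^{-1/6}(\log T)^{-2/3}$, then $\mathcal E(m,T,\sigma)\le Cg$.*

**Proof outline.** Let $\kappa\asymp\sigma\sqrt{\log T}$. Concentration gives
$$\varepsilon_T\le3g+\frac1{\eta T}\max_i\Big(\kappa\max_tx_{t,i}-x_{T+1,i}\Big).$$
Dropping the negative term yields the first bound. For the second, we show that $x_{t,i}+\sqrt m$ never falls below a $2\kappa$ fraction of the running maximum of $x_{t,i}$.

If $x_{t,i}$ was once large, then an average of earlier iterates is nearly optimal and has a particularly low loss on group $i$. If the weight of group $i$ later became large, OGD would compete with this point and push the payoff well below $v^*$ for a short period. Approximate convexity of the cumulative payoff excludes such a drop. Appendix B contains the proof.

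## 4 Lower bounds for smaller steps

Both terms of Theorem 2, and its threshold, are correct up to logarithmic factors.

**Theorem 3.** *For $m\ge3$ and $\sigma\in(0,1]$,*
$$\mathcal E(m,T,\sigma)\ge c\min\{1,g\}.$$
*If $\sigma\ge C(mT)^{-1/6}$, then also $\mathcal E(m,T,\sigma)\ge c\sigma$. Both bounds hold in dimension one, with affine losses and each $P_i$ a point mass.*

**Corollary 4.** *For $m\ge3$,*
$$c\min\Big\{\Big(\frac mT\Big)^{1/4},\Big(\frac{m^2}T\Big)^{1/3}\Big\}\le\inf_{0<\sigma\le1}\mathcal E(m,T,\sigma)\le C\min\Big\{\Big(\frac{m\Lambda}T\Big)^{1/4},\Big(\frac{m^2\Lambda^2}T\Big)^{1/3}\Big\}.$$

*Proof.* Above the threshold of Theorem 3, use $\max\{g,\sigma\}\ge(m/T)^{1/4}$. Below it, $g\ge c(m^2/T)^{1/3}$. For the upper bound, apply Theorem 2 with $\sigma=(m/(T\Lambda))^{1/4}$ and with $\sigma=c(mT)^{-1/6}\Lambda^{-2/3}$. ∎

The simplex is a permutahedron, and group DRO with point masses is empirical CVaR minimization at level $1/m$. Hence Theorem 4 of Soma et al., and the CVaR rate deduced from it, also fail in general for the optimality gap.

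**Proof outline for Theorem 3.** The first bound holds because a loss difference of $cg$ barely moves the weights in $T$ rounds.

For the second, group $m$ starts with a loss below the others by a constant. Its coordinate $x_{t,m}$ grows to order $\eta T$ and collects an error of order $\sigma\eta T$. The two teams then reverse their pull, which has strength of order $g$. They keep the loss of group $m$ high until its weight is of order $g$, that is, until $x_{t,m}$ is of order $g^{-1/2}$. The error survives in the output if $\sigma\eta T\gg g^{-1/2}$, which is the condition $\sigma\gg(mT)^{-1/6}$. Appendix C contains the proof.

## 5 Conclusion

The weak guarantee of GDRO-TINF does not extend to the worst-group loss. Reducing the dual step restores convergence, but at a polynomially suboptimal rate. Our bounds leave logarithmic gaps, and they do not cover larger dual steps or other primal steps. It also remains open whether another fixed regularizer attains $\tilde O(\sqrt{m/T})$ with the same unbiased estimators.

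## A Preliminaries on the dynamics

We use two concentration inequalities for a martingale $(N_k)_{k\le T}$ that starts at zero.

- (Freedman, 1975.) If it is real-valued, with increments at most $B$ in absolute value and predictable variation at most $V$, then $\max_k|N_k|\le\sqrt{2Vu}+Bu$ with probability at least $1-2e^{-u}$.
- (Pinelis, 1994.) If it takes values in a Euclidean space, with increments of norm at most $B$, then $\max_k\|N_k\|\le B\sqrt{2Tu}$ with probability at least $1-2e^{-u}$.

### A.1 One step of the dual update

Call round $t$ *regular* if $\eta x_{s,i}\le\frac12$ for all $i$ and all $s\le t$. Define
$$h_t=\sum_i\frac1{x_{t,i}}\le\sqrt m,\qquad y_t=x_t+h_t\mathbf 1,\qquad v_t=L(\theta_t,q_t).$$
Note that $x_{t,i}\ge1$ and $y_1=2\sqrt m\,\mathbf 1$. The variable $w_t(\mathbf 1[i_t=i]/q_{t,i}-1)$ has conditional mean $v_t-L_i(\theta_t)$. Let $\nu_{t,i}$ be this variable minus that mean, and let $N_{t,i}=\eta\sum_{s<t}\nu_{s,i}$.

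**Lemma 5.** *In a regular round there is $r_t\in[0,2\eta^2x_{t,i_t}]$ such that, for every $i$,*
$$y_{t+1,i}=y_{t,i}+\eta\big(v_t-L_i(\theta_t)\big)+\eta\nu_{t,i}+r_t.\tag{2}$$

*Proof.* The function $\varphi(\alpha)=-\alpha+\sum_i(\tilde x_i-\alpha)^{-1}$ is convex on $\alpha<\min_i\tilde x_i$. Its minimum is at $\alpha_t$ and equals $h_{t+1}-\alpha_t$. Thus (2) holds with $r_t=\varphi(\alpha_t)-h_t+\eta w_t$.

Writing $x=x_{t,i_t}$, we have
$$r_t\le\varphi(0)-h_t+\eta w_t=\frac{\eta^2w_t^2x}{1+\eta w_tx}\le2\eta^2x.$$
The inequality $1/u\ge2/x_{t,i}-uq_{t,i}$ for $u>0$ gives $\varphi(\alpha_t)\ge2h_t-\langle q_t,\tilde x\rangle=h_t-\eta w_t$. Hence $r_t\ge0$. ∎

Subtracting two coordinates of (2) and summing over regular rounds gives
$$x_{t,i}-x_{t,j}=\eta\sum_{s<t}\big(L_j(\theta_s)-L_i(\theta_s)\big)+N_{t,i}-N_{t,j}.\tag{3}$$
For every predictable vector $u\ge0$, direct computation gives
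$$\mathbf E_t\langle u,\nu_t\rangle^2\le\sum_iu_i^2x_{t,i}^2\le\langle u,x_t\rangle^2,\quad|\nu_{t,i}|\le2x_{t,i}^2,\quad\mathbf E_t\,x_{t,i_t}^2=m.\tag{4}$$
If all losses lie in $[\frac14,\frac34]$, then $|w_t|\ge\frac14$, and therefore
$$\mathbf E_t\nu_{t,i}^2\ge\frac{x_{t,i}^2-1}{16}-\frac14\ge\frac{x_{t,i}^2}{32}\qquad\text{whenever }x_{t,i}\ge4.\tag{5}$$

### A.2 The good event

Fix a saddle point $(\theta^*,q^*)$. Let $\mathcal U$ contain the constant sequences $\mathbf e_1,\dots,\mathbf e_m,q^*$ and, for each $s\le T$, the sequence $u_k=\sum_{j=s}^kq_j$. All these sequences are predictable.

**Lemma 6.** *There is an absolute constant $C_1\ge1$ such that the following holds whenever $\kappa:=C_1\sigma\sqrt\Lambda\le\frac1{16}$. With probability at least $1-1/T$, every round is regular, every $x_{t,i}$ is at most $8(\sqrt m+\eta T)$, and:*

*(a) $\big|\eta\sum_{k=s}^t\langle u_k,\nu_k\rangle\big|\le\kappa\max_{s\le k\le t}\langle u_k,x_k\rangle$ for all $u\in\mathcal U$ and $s\le t\le T$.*

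*(b) $\sum_{t\le T}r_t\le\kappa\sqrt m$.*

*(c) $\eta\sum_{k=s}^t(v_k-L(\theta,q_k))\le\kappa$ for all $\theta\in\Theta$ and $s\le t\le T$.*

*(d) If $u\in\{\mathbf e_1,\dots,\mathbf e_m,q^*\}$, $t\le T+1$, and $\eta\sum_{k<s}(v_k-L(\theta_k,u))\le B$ for all $s\le t$, then $\langle u,y_s\rangle\le6\sqrt m+2B$ for all $s\le t$.*

We call this the *good event*.

*Proof.* Let $\bar X=8(\sqrt m+\eta T)$. Then $\eta\bar X=8\sigma(\sqrt{m/T}+\sigma)\le\sigma/\sqrt\Lambda\le\frac12$. Stop the process as soon as a coordinate exceeds $\bar X$, so that all executed rounds are regular.

For (a), fix $u\in\mathcal U$ and a power of two $X\in[1,2T\bar X]$. By (4), the martingale with increments $\eta\langle u_k,\nu_k\rangle\mathbf 1[\langle u_k,x_k\rangle\le X]$ has predictable variation at most $\sigma^2X^2$. Its increments are at most $2\eta\bar XX\le2\sigma X/\sqrt\Lambda$. It therefore stays within $C\sigma\sqrt\Lambda X$ with probability at least $1-T^{-4}$. Take a union bound, and for each interval use the least $X$ that dominates the maximum in (a).

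For (b), Freedman's inequality and (4) give, with probability at least $1-T^{-4}$,
$$\sum_tx_{t,i_t}\le T\sqrt m+C(\sqrt{mT\Lambda}+\bar X\Lambda)\le2T\sqrt m.$$
Hence $\sum_tr_t\le4\sigma^2\sqrt m\le\kappa\sqrt m$.

For (c), let $\nabla_k=\nabla\ell(\theta_k;z_k)$. On every interval, OGD satisfies $\sum_k\langle\nabla_k,\theta_k-\theta\rangle\le\sqrt T$. Apply Pinelis's inequality to the partial sums of $\nabla_k-\mathbf E_k\nabla_k$ and of $\langle\nabla_k-\mathbf E_k\nabla_k,\theta_k-\theta_1\rangle$. By convexity, with probability at least $1-T^{-4}$, we get $\sum_{k=s}^t(v_k-L(\theta,q_k))\le C\sqrt{T\Lambda}$ for all $s,t,\theta$ simultaneously.

On these events, (2) bounds every coordinate, including at the stopping time, by $2\sqrt m+\eta T+\kappa\bar X+\kappa\sqrt m<\bar X$. So the process is never stopped. Finally, $H=\max_{s\le t}\langle u,y_s\rangle$ satisfies $H\le2\sqrt m+B+\kappa H+\kappa\sqrt m$, which gives (d). ∎

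## B Proof of Theorem 2

Since $\varepsilon_T\le1$, we may assume $g\le1$. For the first bound we may likewise assume $\kappa\le\frac1{16}$, and for the second this follows from the hypothesis. The complement of the good event contributes at most $1/T\le g$ to the expectation, so we work on the good event.

Let $V_t=\sum_{k\le t}(v_k-v^*)$ and $X_{t,i}=\max_{s\le t}x_{s,i}$. Part (c) with $\theta^*$ gives $\eta V_t\le\kappa$. Summing (2) and using (a) and (b), we obtain
$$\eta\sum_{s<t}\big(L_i(\theta_s)-v^*\big)\le3\sqrt m+\kappa X_{t,i}-x_{t,i}\qquad(t\le T+1).\tag{6}$$
By convexity, $\varepsilon_T\le3g+16\kappa$. This is the first bound.

### B.1 The cumulative payoff cannot drop quickly

**Lemma 7.** *On the good event, for $1\le k\le t\le T$,*
$$\eta(V_{t-k}-V_t)\le C\sqrt m\,(k/t+\kappa\Lambda).$$

*Proof.* **Step 1: boundedness.** Since $L(\cdot,q^*)\ge v^*$, part (d) with $B=\kappa$ gives $\langle q^*,y_t\rangle\le7\sqrt m$ for all $t$. By (2),
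$$0\le\langle q^*,y_{t+1}\rangle\le2\sqrt m+\eta V_t+8\kappa\sqrt m.$$
Thus $|\eta V_t|\le3\sqrt m$.

**Step 2: an inequality on every interval.** Fix $s\ge0$. For $k\ge s$, let
$$u_k=\sum_{j=s+1}^kq_j,\qquad\Phi_k=\langle u_k,y_{k+1}\rangle-2\sum_{j=s+1}^kh_j.$$
The AM–GM inequality gives $\langle q_j,y_k\rangle=\sum_i(q_{j,i}x_{k,i}+1/x_{k,i})\ge2h_j$, with equality if $j=k$. Hence $\Phi_k\ge0$, and
$$\Phi_k-\Phi_{k-1}=\langle u_k,y_{k+1}-y_k\rangle=\eta\sum_{j=s+1}^k\big(v_k-L(\theta_k,q_j)\big)+\eta\langle u_k,\nu_k\rangle+(k-s)r_k.$$
By (c) with $\theta=\theta_k$, the first term on the right is at most $\eta\sum_{j=s+1}^k(v_k-v_j)+\kappa$. Also, $\langle u_k,x_k\rangle\le\Phi_{k-1}+2(k-s)\sqrt m$. Summing over $k$ and using (a) and (b), we find for every $t>s$ that
$$0\le\Phi_t\le\eta\Sigma_{s,t}+\kappa\max_{s\le k<t}\Phi_k+4\kappa(t-s)\sqrt m,\tag{7}$$
where
$$\Sigma_{s,t}=\sum_{s<j\le k\le t}(v_k-v_j)=(t-s+1)(V_s+V_t)-2\sum_{k=s}^tV_k.$$

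Step 1 gives $\eta\Sigma_{s,t}\le C(t-s)\sqrt m$. Applying (7) at all times up to $t$ therefore yields $\max_{s\le k\le t}\Phi_k\le C(t-s)\sqrt m$. Substituting this back into (7) gives
$$\frac1{t-s+1}\sum_{k=s}^tV_k\le\frac{V_s+V_t}2+\omega,\qquad\omega=\frac{C\kappa\sqrt m}\eta.\tag{8}$$

**Step 3: approximate convexity.** Fix $t$. The function $f(k)=V_k-(k/t)V_t$ vanishes at $0$ and $t$, and it satisfies (8) on every subinterval. Let $p$ maximize $f$ on $\{0,\dots,t\}$, and let $\mu_j$ be the average of $f$ over $\{p-j,\dots,p+j\}$. For $1\le j\le j_0:=\min\{p,t-p\}$,
$$(2j+1)\mu_j-(2j-1)\mu_{j-1}=f(p-j)+f(p+j)\ge2\mu_j-2\omega.$$
So $\mu_{j-1}\le\mu_j+2\omega/(2j-1)$, and $f(p)=\mu_0\le\mu_{j_0}+C\omega\Lambda$.

One of $p\pm j_0$ is an endpoint, so (8) gives $\mu_{j_0}\le f(p)/2+\omega$. Hence $f\le C\omega\Lambda$. Since $V_{t-k}-V_t=f(t-k)-(k/t)V_t$, the lemma follows from Step 1. ∎

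### B.2 The second bound

We claim that
$$2\kappa X_{t,i}\le x_{t,i}+\sqrt m\qquad\text{for all $i$ and $t\le T+1$}.\tag{9}$$
Together with (6), this gives $\varepsilon_T\le4g$, as required.

Suppose that (9) first fails at time $t$, for group $i$. Put $X=X_{t,i}$ and $\xi=x_{t,i}+\sqrt m$, so that $\xi<2\kappa X$. Then $X=x_{\tau,i}$ for some $\tau<t$. Part (d) gives $X\le6\sqrt m+2\eta(t-1)$. Since $\kappa\le\frac1{16}$ and $g\le1$, it follows that $\xi<\eta(t-1)$ and $\xi\le16\kappa\eta T$.

Let $k=\lfloor\xi/\eta\rfloor$, so that $\xi/(2\eta)\le k\le t-1$, and let $K=\{t-k,\dots,t-1\}$. Reading (2) backwards and using $r_s\ge0$ gives
$$\max_{s\in K}x_{s,i}\le2\xi+\kappa\max_{s\in K}x_{s,i}.$$
Hence $q_{s,i}\ge1/(16\xi^2)$ for all $s\in K$.

Consider the comparator
$$\theta^\circ=\frac1{t-1}\Big(\sum_{s<\tau}\theta_s+(t-\tau)\theta^*\Big).$$
By convexity, and by (6) and (9) at time $\tau$, every group $j$ satisfies $\eta(t-1)(L_j(\theta^\circ)-v^*)\le4\sqrt m-x_{\tau,j}/2$. Applying (c) on $K$ with $\theta^\circ$ gives
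$$\eta(V_{t-1}-V_{t-1-k})\le\kappa+\frac k{t-1}\Big(4\sqrt m-\frac X{32\xi^2}\Big).$$
Comparison with Lemma 7 yields $X/\xi^2\le C\sqrt m(1+\kappa\Lambda T/k)$. Therefore
$$1<\frac{2\kappa X}\xi\le C\kappa\sqrt m\,(\xi+\kappa\Lambda\eta T)\le C\kappa^2\Lambda\sqrt m\,\eta T\le C\sigma^3\Lambda^2\sqrt{mT}.$$
This contradicts the hypothesis on $\sigma$ when its constant is small enough. ∎

## C Proofs of Theorems 1 and 3

We first record a consequence of the Paley–Zygmund inequality.

**Lemma 8.** *Let $N$ be the final value of a martingale that starts at zero, and let $N'$ be its value at a stopping time. Suppose that, up to that time, the increments are at most $2S$ in absolute value and the predictable variation is at most $S^2$. If $\mathbf EN'^2\ge c_0S^2$ and $\mathbf EN^2\le C_0S^2$, then $\Pr(N\ge c_1S)\ge c_1$, where $c_1\in(0,1]$ depends only on $c_0$ and $C_0$.*

*Proof.* Freedman's inequality gives $\mathbf EN'^4\le CS^4$. By optional stopping and Hölder's inequality,
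$$2\,\mathbf EN_+=\mathbf E|N|\ge\mathbf E|N'|\ge\frac{(\mathbf EN'^2)^{3/2}}{(\mathbf EN'^4)^{1/2}}\ge c\,c_0^{3/2}S.$$
Now apply the Paley–Zygmund inequality to $N_+$. ∎

Let $\kappa=C_1\sigma\sqrt\Lambda$ as before, and let $\kappa_1\le\frac1{16}$ be a sufficiently small absolute constant. Theorem 3 follows from three cases.

- If $\kappa\le\kappa_1$, Appendix C.1 proves the bound $c\min\{1,g\}$. This also gives the bound $c\sigma$ when $\sigma\le C_2g$, for any fixed constant $C_2$.
- If $\kappa\le\kappa_1$ and $\sigma\ge C_2\max\{g,(mT)^{-1/6}\}$, Appendix C.2 proves the bound $c\sigma$.
- If $\kappa>\kappa_1$, Appendix C.3 proves the bound $c\sigma$. In this case $g\le C\sqrt\Lambda\,T^{-1/3}\le\sigma$, so the first bound follows too.

All instances start from $\theta_1=0$.

### C.1 Slowly moving weights

Let $\Theta=[0,1]$ and $\delta=\min\{1,g\}/100$. Group $m$ has loss $\frac12+\delta\theta$, and all other groups have loss $\frac12-\delta\theta$. Thus $\varepsilon_T=\delta\bar\theta$.

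Work on the good event. The terms $\eta(v_t-L_m(\theta_t))$ in (2) have total absolute value at most $2\delta\eta T\le\sqrt m/50$. Part (d) gives $x_{t,m}\le7\sqrt m$, and then (2) gives
$$x_{t,m}\ge\sqrt m-\sqrt m/50-7\kappa\sqrt m\ge0.95\sqrt m.$$
Since $m\ge3$, we have $q_{t,m}\le\frac38$, so $L(\cdot,q_t)$ has slope at most $-\delta/4$. Part (c) with $\theta=1$ now gives
$$\frac\delta4(1-\bar\theta)\le\frac\kappa{\eta T}=\frac{\kappa g}{\sqrt m}=C_1\sqrt{\Lambda/T}.$$
The right side is at most $\delta/8$, by the choice of $\kappa_1$ if $g\le1$ and of $T_0$ if $g>1$. Hence $\varepsilon_T\ge\delta/2$. ∎

### C.2 Two teams

We will choose a small constant $A\le\frac18$, and then $C_2$ large in terms of $A$. Put
$$Z=\eta AT,\qquad S=\sigma Z,\qquad X_0=\sqrt{10A/g}.$$
The assumptions on $\sigma$ give
$$g\le\frac1{C_2},\qquad\frac{\sqrt m}S\le\frac1{AC_2},\qquad\frac{X_0^2}{S^2}=\frac{10}{A\sigma^3\sqrt{mT}}\le\frac{10}{AC_2^3}.\tag{10}$$

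Let $\Theta=[0,A]$ and $p=\theta/A$. Split the first $m-1$ groups into teams $I$ and $J$, of sizes $\lfloor\frac{m-1}2\rfloor$ and $\lceil\frac{m-1}2\rceil$. Then $m/4\le|I|\le|J|\le m/2$. The losses are deterministic:
$$L_i=\tfrac12-gp\quad(i\in I),\qquad L_j=\tfrac12-15g+4gp\quad(j\in J),\qquad L_m=\tfrac12+A\big(p-\tfrac1{10}\big).$$
They are 1-Lipschitz in $\theta$ and lie in $[\frac14,\frac34]$, and $v^*\le\frac12$. If $Q_I$ and $Q_J$ are the total weights of the teams in round $t$, the slope of $L(\cdot,q_t)$ in $p$ is
$$\lambda_t=-gQ_I+4gQ_J+Aq_{t,m}.$$

All pathwise statements below are made on the good event. Part (d) and $\eta V_t\le\kappa$ give $y_{t,m}\le Z/4$, and $y_{t,j}\le38\sqrt m$ for $j<m$. Hence $|N_{t,j}|\le\sqrt m/100$ for $j<m$. By (3), for $i\in I$ and $j\in J$,
$$\frac{10(t-1)}T-\frac1{50}\le\frac{x_{t,j}-x_{t,i}}{\sqrt m}\le\frac{15(t-1)}T+\frac1{50}.\tag{11}$$

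**Group $m$ collects an error.** By (3), the coordinates in $I$ differ by at most $\sqrt m/50$. The largest is at least $\sqrt{|I|}$, so all are at least $0.48\sqrt m$. For $t\le T/100$, (11) then gives $x_{t,j}\le\sqrt2\,x_{t,i}$. Thus $Q_J\ge Q_I/2$ and $\lambda_t\ge g/2$.

Part (c) with $\theta=0$ now gives $\sum_{t\le T/100}p_t\le2\kappa T$. Applying (3) to group $m$ and a member of $I$, we get for $T/200\le t\le T/100$ that
$$x_{t,m}\ge Z\Big(\frac{t-1}{10T}-5\kappa\Big)-\sqrt m\ge\frac Z{4000}\ge4.$$

Stop $N_{t,m}$ at the first round that is irregular or has $x_{t,m}>Z$. No such round occurs on the good event. By (4), the stopped martingale has predictable variation at most $S^2$ and increments at most $2\eta Z^2\le2S$. By (5) and the last display, its second moment is at least $cS^2$. Lemma 8 gives an absolute constant $c_1$, independent of $A$ and $C_2$, such that
$$\Pr\big(\text{good event and }N_{T+1,m}\ge c_1S\big)\ge c_1-1/T.\tag{12}$$

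**The pull reverses.** Call round $t$ *quiet* if $x_{t,m}\ge X_0$, or equivalently $q_{t,m}\le g/(10A)$. For $t\ge T/2$, (11) gives $x_{t,j}\ge4\sqrt m$ for all $j\in J$, so $Q_J\le\frac1{32}$. If such a round is quiet, then $\lambda_t\le-g/2$.

Let $s$ be the least integer in $[T/2,T+1]$ such that rounds $s,\dots,T$ are all quiet, and put $Y=\sum_{t=s}^T(1-p_t)$. Let $d_t$ be the derivative in $p$ of the sampled loss if round $t$ is regular and quiet, and zero otherwise. Then $\mathbf E_td_t^2\le16g^2+gA/10\le gA$.

The variable $p_t$ follows OGD on $[0,1]$ with step $1/(A^2\sqrt T)$. Its regret inequality on $[s,T]$ against $p=1$ gives $gY/2\le U$, where
$$U=\frac{A^2\sqrt T}2+\frac{\sum_{t\le T}d_t^2}{2A^2\sqrt T}+2\max_{k\le T}\Big|\sum_{t\le k}(d_t-\mathbf E_td_t)(p_t-1)\Big|.$$
By Doob's inequality and (10),
$$\mathbf EU\le\frac{A^2\sqrt T}2+\frac{g\sqrt T}{2A}+4\sqrt{gAT}\le A^2\sqrt T.$$
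Consequently,
$$\mathbf E\big[\eta AY\,\mathbf 1[\text{good event}]\big]\le2A^2S.\tag{13}$$

**The error reaches the output.** In a quiet round,
$$v_t-L_m(\theta_t)\le(1-q_{t,m})A\big(\tfrac1{10}-p_t\big)\le A(1-p_t)-0.8A.$$
If $s=\lceil T/2\rceil$, summing (2) from $s$ gives
$$y_{T+1,m}\le Z/4+\eta AY-0.4Z+\kappa Z/4+\kappa\sqrt m\le\eta AY.$$
Otherwise $x_{s-1,m}<X_0$. Summing from $s-1$ then shows that $H=\max_{t\ge s-1}y_{t,m}$ satisfies $H\le X_0+3\sqrt m+\eta AY+\kappa H$. In both cases,
$$x_{T+1,m}\le2X_0+6\sqrt m+2\eta AY.$$

For $i\in I$ we have $\varepsilon_T\ge L_m(\bar\theta)-L_i(\bar\theta)-g$. The losses are affine, so (3) gives
$$\eta T\varepsilon_T\ge N_{T+1,m}-2\eta AY-2X_0-8\sqrt m.$$
Take $A=c_1/8$. By (12), (13) and Markov's inequality, with probability at least $c_1/2$ the good event holds, $N_{T+1,m}\ge c_1S$, and $2\eta AY\le c_1S/4$. By (10), $2X_0+8\sqrt m\le c_1S/4$ for large $C_2$. On this event, $\varepsilon_T\ge c_1A\sigma/2$. ∎

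### C.3 Large steps, and proof of Theorem 1

Here $m\ge2$ and $c/\sqrt\Lambda\le\sigma\le1$. We use instance (1) with $|\zeta|\le\frac18$, a small constant $A\le\frac18$, and $a=\frac12-5\gamma$, where $\gamma$ is a small constant multiple of $\sigma$. All losses lie in $[\frac14,\frac34]$. Again put $Z=\eta AT$ and $S=\sigma Z$.

The constants $C$, $\rho$ and $c_1$ below do not depend on $A$ or $\gamma/\sigma$, although $T_0$ does. The notation $o(\cdot)$ refers to $T\to\infty$, uniformly in $m\le T^{1/3}$ and in $\sigma$. In particular, $T^{2/5}=o(\gamma Z)$.

All groups share the law of $\zeta$, so we may draw $\zeta_1,\dots,\zeta_T$ in advance and condition on them. Appendix A.1 then applies with $L_i$ replaced by the loss of group $i$ in the current round. Define the *free path* by $\theta_1^0=0$ and $\theta_{t+1}^0=\operatorname{proj}_{[0,1]}(\theta_t^0+\zeta_t/\sqrt T)$.

**Lemma 9.** *The constants $A$ and $\gamma/\sigma$ can be chosen so that the following holds. Given any $\zeta_1,\dots,\zeta_T$ with $|\theta_t^0-t/T|\le\gamma$ for all $t\le T$, we have $\bar\theta\ge a+\gamma$ with probability at least $c$.*

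*Proof.* A sample from group $m$ adds $-A/\sqrt T$ to the primal step. Projection is monotone, so $\theta_t\le\theta_t^0$.

Let $\tau$ be the first $t\le T$ at which either $\eta\max_ix_{t,i}>\frac12$, or both $t\ge\gamma T$ and $x_{t,m}<T^{1/3}$. Put $\tau=T+1$ if there is no such time. Stop all processes at $\tau$.

**Moment bounds.** For $j<m$, the drift term in (2) is $\eta q_{t,m}A(\theta_t-a)$. It is nonpositive before time $\gamma T$ and at most $\eta T^{-2/3}$ afterwards. For group $m$, it is at most $\eta A$. By Lemma 5 and (4), $\sum_tr_t$ has $L^2$ norm at most $2\sqrt m$.

Put $B_j(t)=\sqrt m$ for $j<m$ and $B_m(t)=\sqrt m+\eta At$. By Doob's inequality, $\phi_i(t)=\mathbf E\max_{s\le t}y_{s,i}^2$ satisfies $\phi_i(t)\le CB_i(t)^2+C\eta^2\sum_{s<t}\phi_i(s)$. Since $\eta^2T\le1$, Gronwall's inequality gives
$$\mathbf E\max_{s\le t}x_{s,i}^2\le CB_i(t)^2,\qquad\mathbf E\max_{s\le t}N_{s,i}^2\le C\eta^2tB_i(t)^2.\tag{14}$$
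Let $F$ be the event that $x_{t,j}$ and $|N_{t,j}|$ are at most $T^{2/5}$ for all $t$ and all $j<m$. Then $\Pr(F)\ge1-Cm^2T^{-4/5}=1-o(1)$. Also by (14), the probability that $\eta x_{t,m}$ ever exceeds $\frac12$ is at most $CA^2$.

**Group $m$ collects an error.** Let $\rho\le\frac1{24}$ be a small constant, and require $\gamma\le\rho/2$. Then $a-\theta_s\ge\frac13$ for $s\le\rho T$. Apply (14) and Chebyshev's inequality on the dyadic blocks of $[\gamma T,\rho T]$, and sum the resulting geometric series. With probability at least $1-C\rho$, we have $|N_{t,m}|\le\eta At/8$ throughout this interval and $x_{t,m}\le Z$ for all $t\le\rho T$.

If $F$ also holds, then (3) gives
$$x_{t,m}\ge\eta At/8>T^{1/3}\qquad\text{for }\gamma T\le t\le\min\{\tau,\rho T\},$$
and so $\tau>\rho T$. Fix $\rho$ so that all this has probability at least $\frac12$.

Apply Lemma 8 to $N_{\tau,m}$, with the additional stop at the first time that $x_{t,m}>Z$. Its hypotheses follow from (4), (5), (14) and the last display. We obtain $\Pr(N_{\tau,m}\ge c_1S)\ge c_1$ for an absolute constant $c_1\le\rho$.

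**The weight does not recover.** Set $\gamma=c_1\sigma/12$, and choose $A$ so that $CA^2\le c_1/4$. With probability at least $c_1/2$, the event $F$ holds, $\eta x_{t,m}\le\frac12$ throughout, and $N_{\tau,m}\ge c_1S$. Since $\theta_s\le s/T+\gamma$, we have $\sum_{s<\tau}(a-\theta_s)\ge-6\gamma T-1$. By (3), on this event,
$$x_{\tau,m}\ge c_1S-6\gamma Z-o(S)=c_1S/2-o(S)>T^{1/3}.$$
Neither stopping condition holds at $\tau$, so $\tau=T+1$.

The expected number of samples from group $m$ in rounds $\gamma T\le t<\tau$ is at most $T^{1/3}$. With probability $1-o(1)$, there are at most $T^{2/5}$ of them. Each increases $\theta_t^0-\theta_t$ by at most $T^{-1/2}$, and other rounds do not increase it. Up to time $\lceil\gamma T\rceil$, this difference is at most $2\gamma+1/T$.

Hence, with probability at least $c_1/3$, we have $\theta_t\ge\theta_t^0-3\gamma$ for all $t$. This gives $\bar\theta\ge\frac12-4\gamma=a+\gamma$. ∎

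The objective of instance (1) is $\frac12-\theta\,\mathbf E\zeta+A(\theta-a)_+$. Comparison with $\theta=0$ shows that, on the event of Lemma 9,
$$\varepsilon_T\ge A\gamma-|\mathbf E\zeta|.$$

**Last case of Theorem 3.** Take $\zeta=T^{-1/2}$ deterministically. Then $\theta_t^0=(t-1)/T$, so Lemma 9 applies. Since $T^{-1/2}=o(\gamma)$, we obtain $\mathbf E[\varepsilon_T]\ge c\sigma$. ∎

**Proof of Theorem 1.** For $\sigma=1$, the numbers $A$, $\gamma$ and $a$ are absolute constants, so the instance does not depend on $T$. Let $\zeta$ be uniform on $\{\pm\frac18\}$.

The free path is the reflection in $[0,1]$ of the walk $u\mapsto T^{-1/2}\sum_{s\le uT}\zeta_s$. Reflection is Lipschitz in the supremum norm (Kruk et al., 2007), and it fixes the path $u\mapsto u$ on $[0,1]$. By Donsker's theorem and the full support of Wiener measure, the hypothesis of Lemma 9 therefore holds with probability bounded away from zero for all large $T$. Since $\mathbf E\zeta=0$, we conclude that $\mathbf E[\varepsilon_T]\ge c$. ∎
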